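\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}_\sigma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\yLB}{\underline{y}}
\newcommand{\yUB}{\overline{y}}
\newcommand{\xo}{\mathring{x}}
\newcommand{\zo}{\mathring{z}}
\newcommand{\po}{\mathring{p}}

\begin{document}

\title{\LARGE A short stability proof for linear harmonic model predictive control with sinusoidal references}
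\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic model predictive control (HMPC) tracks a sinusoidal reference by optimizing over an artificial sinusoid of the same frequency, which is kept a positive margin away from the constraints.
Krupa, Limon, Bemporad and Alamo showed that it stabilizes the optimal reachable reference from every feasible state, provided that the system is linear and controllable, the costs are positive definite and quadratic, and the horizon is at least the controllability index.
This article gives a short, self-contained proof of their theorem.
Its main step is one application of the first-order optimality condition: near the artificial reference, the excess cost is at most a constant times the product of the distances from the state to the artificial and to the optimal reachable references.
The proof needs no argument by contradiction, no tuned step size and no compactness of the constraint set.
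It yields an explicit $\mathcal{KL}$ bound, which is exponential on bounded sets of feasible initial states.
\end{abstract}

\section{Introduction} \label{sec:intro}

Model predictive control (MPC) \cite{rawlings} can be made to tolerate changing and unreachable references by adding an artificial reference to its decision variables.
This was done for set-points in \cite{limon08, ferramosca09} and for periodic references in \cite{limon16}.
In \cite{krupa22}, the authors take a sinusoid as the artificial reference, obtaining the formulation known as harmonic MPC (HMPC).
In \cite{source}, HMPC is extended to sinusoidal references.
The main result of that article, \cite[Theorem~2]{source}, is the asymptotic stability of the optimal reachable harmonic reference.

The stability proofs of these formulations share one difficulty.
Shifting the previous solution shows that the optimal cost decreases by the squared distance from the state to the \emph{artificial} reference.
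One must still show that the artificial reference cannot stall away from the optimal reachable one.
The usual idea, which goes back to \cite{limon08, ferramosca09}, is to move the former along a segment towards the latter.

There are two established ways of completing the argument.
The first is qualitative.
In \cite{source}, which adapts \cite[Lemma~2 and Theorem~3]{krupa22}, the state is shown to lie on the artificial reference only if it lies on the optimal reachable one, and a Lyapunov theorem is then applied.
Related arguments appear in \cite{limon24} and, recently, in \cite{braendle26}.
The second is quantitative, and was developed for nonlinear systems with compact constraints.
In \cite[Theorem~8]{koehler20}, two candidate solutions are used, with an interpolation weight and a threshold that must meet three conditions.
The shortest version we know is \cite[Lemma~2]{koehler23}, which treats set-points and follows \cite{soloperto23}.
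It supposes that the desired estimate fails, bounds the cost of a displaced reference, and reaches a contradiction by choosing two small constants in turn, using a bound on the size of the set of references.
These results do not directly cover \cite{source}, where the constraint set may be unbounded and the sampled reference need not be periodic.

In this paper, we replace that step by a direct inequality.
Let $W$ be the optimal cost minus the smallest attainable offset cost, and let $e$ and $\xi$ be the deviations of the state from the artificial and the optimal reachable references.
We show that
\begin{equation*}
    W \leq 2 \kappa^2 \|e\|_Q \|\xi\|_Q
\end{equation*}
whenever $\|e\|_Q$ is below a fixed threshold, where $\kappa$ is a controllability constant.
This follows from first-order optimality and the Cauchy--Schwarz inequality, however far apart the two references are.
Since $\|\xi\|_Q$ is at most a multiple of $\sqrt{W}$, the usual decrease by $\|e\|_Q^2$ is then a fixed fraction of $W$.
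We obtain \cite[Theorem~2]{source} on the whole feasibility region, with an explicit rate.

The surrounding steps are mostly known.
The shifted solution is standard \cite{rawlings}, and the function $W$, its lower bound and its local upper bound are as in \cite{koehler20}.
We extend the upper bound to all feasible states as in \cite[Proposition~2.16]{rawlings}, with a linear right inverse in place of compactness.
All of these steps are proved below, so no result of the cited articles is needed.

\subsubsection*{Notation}

We write $\Z_i^j \doteq \{i, \dots, j\}$, and $x_{(i)}$ for the $i$-th entry of a vector $x$.
Vector inequalities are read entrywise, and $\mathbf{1}$ is the vector of ones.
Positive definite matrices are symmetric, and $\|x\|_Q^2 \doteq x^\top Q x$.
For a state $x$, $\|x\|$ is the Euclidean norm.
For the variables $z$, $d$ and $p$ below, $\|\cdot\|$ is the weighted norm introduced with them, and $\ip{\cdot}{\cdot}$ is its inner product.

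\section{Harmonic signals and their shifts} \label{sec:harmonic}

We work with the linear system
\begin{equation} \label{eq:model}
    x(t+1) = A x(t) + B u(t),
\end{equation}
with $x(t) \in \R^{n_x}$ and $u(t) \in \R^{n_u}$, under the constraints
\begin{equation} \label{eq:constraints}
    \yLB \leq E x(t) + F u(t) \leq \yUB,
\end{equation}
where $\yLB, \yUB \in \R^{n_y}$ and $\yLB < \yUB$.
No rank condition is placed on $[E \; F]$, so \eqref{eq:constraints} may describe an unbounded set.

Fix a frequency $w > 0$ and a margin $\sigma > 0$.
A \emph{parameter} is a pair $z = (X, U)$ of matrices $X = [x_e \; x_s \; x_c] \in \R^{n_x \times 3}$ and $U = [u_e \; u_s \; u_c] \in \R^{n_u \times 3}$.
It generates the harmonic signal
\begin{equation*}
    x_h^k(z) \doteq X \phi_k, \quad u_h^k(z) \doteq U \phi_k,
\end{equation*}
where $\phi_k \doteq [1 \;\, \sin(wk) \;\, \cos(wk)]^\top$.
Given positive definite matrices $T_e$, $T_h$, $S_e$ and $S_h$, we measure parameters by
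\begin{align*}
    \|z\|^2 \doteq{}& \|x_e\|_{T_e}^2 + \|x_s\|_{T_h}^2 + \|x_c\|_{T_h}^2 \\
    &+ \|u_e\|_{S_e}^2 + \|u_s\|_{S_h}^2 + \|u_c\|_{S_h}^2 .
\end{align*}
The \emph{shift} of $z$ is $\cT z \doteq (X M, U M)$, where
\begin{equation*}
    M \doteq \begin{bmatrix} 1 & 0 & 0 \\ 0 & \cos w & \sin w \\ 0 & -\sin w & \cos w \end{bmatrix}.
\end{equation*}

\begin{definition}[Admissible parameters] \label{def:Z}
Let $\cD$ be the subspace of parameters with $X M = A X + B U$.
Writing $[y_e \; y_s \; y_c] \doteq E X + F U$, let $\cC$ be the set of parameters with
\begin{equation*}
    \sqrt{y_{s(i)}^2 + y_{c(i)}^2} + \sigma \leq \min\{ \yUB_{(i)} - y_{e(i)}, \, y_{e(i)} - \yLB_{(i)} \}
\end{equation*}
for all $i \in \Z_1^{n_y}$.
The set of admissible parameters is $\cZ \doteq \cD \cap \cC$.
\end{definition}

These are the sets $\cD$ and $\cC$ of \cite{source} in matrix notation.
The next proposition collects the elementary facts about them that appear in \cite{krupa22, source}.

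\begin{proposition} \label{prop:harmonic}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
    \item $\|\cT z\| = \|z\|$, and the signal of $\cT z$ at time $k$ is the signal of $z$ at time $k+1$.
    \item $\cZ$ is closed and convex, and $\cT \cZ = \cZ$.
    \item The signal of any $z \in \cZ$ solves \eqref{eq:model} and, for all $k$,
    \begin{equation*}
        \yLB + \sigma \mathbf{1} \leq E x_h^k(z) + F u_h^k(z) \leq \yUB - \sigma \mathbf{1}.
    \end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The shift rotates the pairs $(x_s, x_c)$ and $(u_s, u_c)$, and the two members of each pair carry the same weight.
Moreover, $M \phi_k = \phi_{k+1}$.
(ii) The set $\cZ$ is defined by linear equations and second-order cone inequalities.
Right multiplication by $M^{\pm 1}$ preserves the equation of $\cD$, the vector $y_e$ and each $y_{s(i)}^2 + y_{c(i)}^2$.
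(iii) Multiply $X M = A X + B U$ by $\phi_k$, and use $|a \sin(wk) + b \cos(wk)| \leq \sqrt{a^2 + b^2}$.
\end{proof}

\section{HMPC with a harmonic reference} \label{sec:HMPC}

The reference is the harmonic signal of an arbitrary parameter $r(0)$, which need not be admissible.
Seen from sample time $t$, its parameter is $r(t) \doteq \cT^t r(0)$.
For a horizon $N \geq 1$ and positive definite $Q$ and $R$, the controller of \cite{source} solves
\begin{subequations} \label{eq:HMPC}
\begin{align}
    \min_{x^k, u^k, z} \;& \|z - r(t)\|^2 + \sum_{k=0}^{N-1} \left( \|e^k\|_Q^2 + \|v^k\|_R^2 \right) \\
    {\rm s.t.} \;& x^0 = x(t), \label{eq:HMPC:init} \\
    & x^{k+1} = A x^k + B u^k, \; k \in \Z_0^{N-1}, \label{eq:HMPC:dyn} \\
    & \yLB \leq E x^k + F u^k \leq \yUB, \; k \in \Z_0^{N-1}, \label{eq:HMPC:con} \\
    & x^N = x_h^N(z), \label{eq:HMPC:term} \\
    & z \in \cZ,
\end{align}
\end{subequations}
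where $e^k \doteq x^k - x_h^k(z)$ and $v^k \doteq u^k - u_h^k(z)$, and applies the optimal $u^0$ as $u(t)$.
The signal of $z$ is the \emph{artificial reference}, and $\|z - r(t)\|^2$ is the \emph{offset cost}.
The \emph{feasibility region} is the set of states $x(t)$ for which \eqref{eq:HMPC} is feasible; it does not depend on $r(t)$.
In \cite{source}, $T_h$ and $S_h$ are also required to be diagonal, which we do not need.

\subsection{Closed-loop properties of \eqref{eq:HMPC}} \label{sec:properties}

This subsection states the results, whose proofs are in the appendix.
We assume that $\cZ \neq \emptyset$, since otherwise no state is feasible.

\begin{definition}[Optimal reachable harmonic reference] \label{def:opt}
Let $\zo(t)$ be the unique point of $\cZ$ nearest to $r(t)$.
The optimal reachable harmonic reference is $\xo(t) \doteq x_h^t(\zo(0))$.
\end{definition}

\begin{lemma} \label{lem:shift}
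For all $t \geq 0$, $\zo(t+1) = \cT \zo(t)$.
Hence $\xo(t) = x_h^0(\zo(t))$, and $\|\zo(t) - r(t)\|$ is constant.
\end{lemma}

The following are \cite[Theorems~1 and~2]{source}, the second with an explicit $\mathcal{KL}$ function.
Recall that the controllability index of a controllable pair $(A, B)$ is the least $n_c$ for which $[B \; AB \; \cdots \; A^{n_c - 1} B]$ has rank $n_x$.

\begin{theorem}[Recursive feasibility] \label{theo:feasibility}
If $u^0$ is the first input of a feasible solution of \eqref{eq:HMPC} at $x(t)$, then \eqref{eq:HMPC} is feasible at $A x(t) + B u^0$, whatever the next reference is.
\end{theorem}

\begin{theorem}[Asymptotic stability] \label{theo:stability}
Let $(A, B)$ be controllable and $N \geq n_c$, and fix any reference parameter $r(0)$.
There are $c_1, c_2, c_3 > 0$ such that, for every $x(0)$ in the feasibility region, the closed loop formed by \eqref{eq:model} and \eqref{eq:HMPC} is defined for all $t \geq 0$, satisfies \eqref{eq:constraints}, and obeys
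\begin{equation*}
    \|x(t) - \xo(t)\| \leq \beta(\|x(0) - \xo(0)\|, t),
\end{equation*}
where $\beta$ is the $\mathcal{KL}$ function
\begin{equation} \label{eq:beta}
    \beta(s, t) \doteq c_1 s \exp\left( - \frac{t}{c_2 + c_3 s^2} \right).
\end{equation}
In particular, $\xo(\cdot)$ is stable and $\|x(t) - \xo(t)\| \to 0$.
\end{theorem}

\begin{remark} \label{rem:rate}
The bound \eqref{eq:beta} is exponential, uniformly on each bounded set of feasible initial states.
The proof gives a constant $c_2$ that does not depend on $N$, $w$ or the reference, whereas $c_1$ and $c_3$ may depend on all three.
\end{remark}

\subsection{Problem \eqref{eq:HMPC} as a projection} \label{sec:projection}

Let $\cV$ be the finite-dimensional space of sequences $d = (e^k, v^k)_{k \geq 0}$ that satisfy $e^{k+1} = A e^k + B v^k$ and vanish for $k \geq N$.
For $d \in \cV$ and a parameter $z$, put $p \doteq (d, z)$ and
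\begin{gather*}
    \|d\|^2 \doteq \sum_{k \geq 0} \left( \|e^k\|_Q^2 + \|v^k\|_R^2 \right), \quad \|p\|^2 \doteq \|d\|^2 + \|z\|^2, \\
    L p \doteq e^0 + x_h^0(z).
\end{gather*}
For $z \in \cZ$, Proposition~\ref{prop:harmonic}(iii) shows that \eqref{eq:HMPC:dyn} and \eqref{eq:HMPC:term} hold exactly when the deviations $(e^k, v^k)$, extended by zero, form an element of $\cV$.
Let $\cP$ be the closed convex set of those $p \in \cV \times \cZ$ whose predictions $x^k = e^k + x_h^k(z)$, $u^k = v^k + u_h^k(z)$ satisfy \eqref{eq:HMPC:con}.
With $p_r(t) \doteq (0, r(t))$, problem \eqref{eq:HMPC} reads
\begin{equation} \label{eq:projection}
    \min_p \left\{ \|p - p_r(t)\|^2 : p \in \cP, \; L p = x(t) \right\}.
\end{equation}
It therefore has a unique solution whenever it is feasible.
Three constants describe its geometry.

\begin{proposition} \label{prop:constants}
Let $(A, B)$ be controllable and $N \geq n_c$.
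There are $m, \varepsilon, \kappa > 0$, independent of $N$, $w$ and the reference, and a linear map $K : \R^{n_x} \to \cV$, such that:
\begin{enumerate}[label=(\roman*)]
    \item $\|L p\|_Q \leq m \|p\|$ for all $p$;
    \item $(d, z) \in \cP$ whenever $d \in \cV$, $\|d\| \leq \varepsilon$ and $z \in \cZ$;
    \item $K x$ starts at $e^0 = x$, and $\|K x\| \leq \kappa \|x\|_Q$, for all $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\|L p\|_Q \leq \|d\| + \|x_e + x_c\|_Q$.
(ii) Take $\varepsilon$ such that $\|e\|_Q^2 + \|v\|_R^2 \leq \varepsilon^2$ implies $\|E e + F v\|_\infty \leq \sigma$, and use Proposition~\ref{prop:harmonic}(iii).
(iii) A right inverse of $[B \; \cdots \; A^{n_c - 1} B]$ gives inputs, linear in $x$, that steer $x$ to the origin in $n_c$ steps.
Let $K x$ be this trajectory, continued by zero.
\end{proof}

\section{Bounding the optimal cost} \label{sec:bounds}

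In this section we work under the assumptions of Theorem~\ref{theo:stability}.
Along the closed loop, let $p(t) = (d(t), z(t))$ be the solution of \eqref{eq:projection}, and define
\begin{align*}
    \po(t) &\doteq (0, \zo(t)), \\
    W(t) &\doteq \|p(t) - p_r(t)\|^2 - \|\po(t) - p_r(t)\|^2, \\
    e(t) &\doteq x(t) - x_h^0(z(t)), \\
    \xi(t) &\doteq x(t) - \xo(t) = L(p(t) - \po(t)).
\end{align*}
We drop the argument $t$ when only one sample time is involved.
The first lemma contains the customary estimates, here without a boundedness assumption.

\begin{lemma} \label{lem:basic}
There is $c > 0$, independent of $x(0)$ and $t$, such that
\begin{gather}
    W(t+1) \leq W(t) - \|e(t)\|_Q^2, \label{eq:decrease} \\
    m^{-2} \|\xi(t)\|_Q^2 \leq W(t) \leq c^2 \|\xi(t)\|_Q^2. \label{eq:sandwich}
\end{gather}
\end{lemma}

The decrease \eqref{eq:decrease} involves $e$, while \eqref{eq:sandwich} involves $\xi$.
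The second lemma links the two, and is the main step of the proof.

\begin{lemma}[Product bound] \label{lem:product}
If $\kappa \|e\|_Q < \varepsilon$, then
\begin{equation} \label{eq:product}
    W \leq 2 \kappa^2 \|e\|_Q \|\xi\|_Q.
\end{equation}
\end{lemma}

\begin{remark}
The proof tests the optimality of $p$ in the direction of $(K \xi, \zo)$, the plan that joins the optimal reachable reference within the horizon.
This plan may violate \eqref{eq:HMPC:con} by any amount.
Only its direction is used, and so we need neither a step length nor a bound on the diameter of $\cZ$.
The qualitative fact used in \cite{source}, that $e = 0$ implies $\xi = 0$, is the case $e = 0$ of \eqref{eq:product} combined with \eqref{eq:sandwich}.
\end{remark}

\section{Example} \label{sec:example}

The dependence of the rate in \eqref{eq:beta} on $s$ cannot be removed in general.
Take $x(t+1) = x(t) + u(t)$ with the single constraint $|u(t)| \leq 1$, a margin $\sigma \in (0, 1)$ and $r(0) = 0$, so that $\xo(t) = 0$.
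Every state $x$ is feasible: choose $d = 0$, $x_e = x$ and all other entries of $z$ equal to zero.
The input bound gives $|x(t)| \geq |x(0)| - t$.
An estimate $|x(t)| \leq C \rho^t |x(0)|$ with $0 < \rho < 1$, applied to $x(0) = 2t$, would give $1/2 \leq C \rho^t$ for every $t \geq 1$, which is impossible.
Thus, the uniform exponential stability obtained under compact constraints in \cite{koehler20, koehler23} can fail in the setting of Theorem~\ref{theo:stability}.

\section{Conclusions} \label{sec:conclusions}

We have reproved the stability theorem of \cite{source} under its original assumptions.
Once HMPC is written as a projection, the step that prevents the artificial reference from stalling reduces to one first-order optimality inequality.
The argument applies to unbounded constraint sets and gives an explicit $\mathcal{KL}$ estimate.
It relies on the linear dynamics and on the convexity of $\cZ$, so it does not replace the nonlinear results of \cite{koehler20, koehler23, soloperto23}.

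\appendix

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By Proposition~\ref{prop:harmonic}, $\cT$ is an isometry that maps $\cZ$ onto itself.
It therefore maps the point of $\cZ$ nearest to $r(t)$ to the point nearest to $\cT r(t)$, at the same distance.
Proposition~\ref{prop:harmonic}(i) then gives $x_h^0(\zo(t)) = x_h^t(\zo(0))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:feasibility}]
Let $(d, z)$ be the feasible solution, and let $d^+ \in \cV$ be $d$ with its first term deleted.
The predictions of $p^+ \doteq (d^+, \cT z)$ are the old predictions for $k = 1, \dots, N-1$, followed by $(x_h^N(z), u_h^N(z))$.
This last pair satisfies the constraints by Proposition~\ref{prop:harmonic}(iii), and $\cT z \in \cZ$.
Hence $p^+ \in \cP$ and $L p^+ = x^1 = A x(t) + B u^0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\emph{Decrease.}
Apply the preceding construction to the optimal $p(t)$.
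We have $\|d^+\|^2 \leq \|d\|^2 - \|e\|_Q^2$ and $\|\cT z - r(t+1)\| = \|z - r(t)\|$.
Since $\|\po - p_r\|$ is constant by Lemma~\ref{lem:shift}, \eqref{eq:decrease} follows.

\emph{Lower bound.}
As $\zo$ is the projection of $r$ onto the convex set $\cZ$, we have $\ip{\zo - r}{z - \zo} \geq 0$.
Thus
\begin{equation*}
    W = \|p - \po\|^2 + 2 \ip{\zo - r}{z - \zo} \geq \|p - \po\|^2 \geq m^{-2} \|\xi\|_Q^2.
\end{equation*}

\emph{Upper bound.}
If $\kappa \|\xi\|_Q \leq \varepsilon$, then $(K \xi, \zo)$ is feasible for \eqref{eq:projection} by Proposition~\ref{prop:constants}, so $\sqrt{W} \leq \|K \xi\| \leq \kappa \|\xi\|_Q$.

For larger $\xi$, let $Y$ be the linear map on $\cV \times \cD$ that lists $y_e$, $y_s$, $y_c$ and $E x^k + F u^k$, $k \in \Z_0^{N-1}$.
Whether a point of $\cV \times \cD$ lies in $\cP$ depends only on its image under $Y$, and $Y \cP$ is bounded by \eqref{eq:HMPC:con} and Definition~\ref{def:Z}.
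Let $G$ be a linear right inverse of the map $(L, Y)$, from its range into $\cV \times \cD$.
Then $p' \doteq G(L p, Y p)$ has the same images under $L$ and $Y$ as $p$, so it is feasible for \eqref{eq:projection}.
Moreover, $\|p'\| \leq \mu (1 + \|x\|_Q)$ for a constant $\mu$ that does not depend on $p$.
By optimality of $p$,
\begin{equation*}
    \sqrt{W} \leq \|p' - p_r\| \leq c_0 + \mu \|\xi\|_Q,
\end{equation*}
where $c_0 \doteq \mu (1 + m \|\zo\|) + \|r\|$ does not depend on $t$ because $\cT$ is an isometry.
If $\kappa \|\xi\|_Q > \varepsilon$, then $c_0 \leq (c_0 \kappa / \varepsilon) \|\xi\|_Q$.
Hence $c \doteq \max\{\kappa, \, \mu + c_0 \kappa / \varepsilon\}$ serves in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
By Proposition~\ref{prop:constants}, $(K e, z)$ is feasible for \eqref{eq:projection}.
It has the same offset cost as the optimal $p = (d, z)$, so $\|d\| \leq \kappa \|e\|_Q < \varepsilon$.

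Let $q \doteq (K \xi, \zo)$, which satisfies $L q = x$.
Since $\|d\| < \varepsilon$ and $\cZ$ is convex, Proposition~\ref{prop:constants}(ii) shows that an initial piece of the segment from $p$ to $q$ is feasible.
Optimality of $p$ gives $\ip{p - p_r}{q - p} \geq 0$.
As $q - \po = (K \xi, 0)$,
\begin{align*}
    W &= 2 \ip{p - p_r}{p - \po} - \|p - \po\|^2 \\
      &\leq 2 \ip{p - p_r}{q - \po} \\
      &= 2 \ip{d}{K \xi} \leq 2 \kappa^2 \|e\|_Q \|\xi\|_Q. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:stability}]
By Theorem~\ref{theo:feasibility} the closed loop is defined for all $t$, and \eqref{eq:HMPC:con} at $k = 0$ gives \eqref{eq:constraints}.
Put $a \doteq 4 \kappa^4 m^2$ and $b \doteq \kappa^2 / \varepsilon^2$.
Either $b \|e\|_Q^2 \geq 1$, or Lemma~\ref{lem:product} and \eqref{eq:sandwich} give $W \leq 2 \kappa^2 m \|e\|_Q \sqrt{W}$, that is, $W \leq a \|e\|_Q^2$.
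In both cases, since $0 \leq W(t) \leq W(0)$,
\begin{equation*}
    W(t) \leq (a + b W(0)) \|e(t)\|_Q^2 .
\end{equation*}
Inserting this in \eqref{eq:decrease} and using $1 - \theta \leq \exp(-\theta)$, we obtain
\begin{equation*}
    W(t) \leq W(0) \exp\left( - \frac{t}{a + b W(0)} \right).
\end{equation*}
The right-hand side increases with $W(0)$, so \eqref{eq:sandwich} yields
\begin{equation*}
    \|\xi(t)\|_Q \leq m c \|\xi(0)\|_Q \exp\left( - \frac{t}{2a + 2 b c^2 \|\xi(0)\|_Q^2} \right).
\end{equation*}
Let $\underline{\lambda}$ and $\overline{\lambda}$ be the smallest and largest eigenvalues of $Q$.
The claimed bound follows with $c_1 = m c (\overline{\lambda} / \underline{\lambda})^{1/2}$, $c_2 = 2a$ and $c_3 = 2 b c^2 \overline{\lambda}$.
Finally, \eqref{eq:beta} is continuous, vanishes at $s = 0$, increases strictly with $s$ and decreases to zero as $t \to \infty$, so it is of class $\mathcal{KL}$.
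\end{proof}

\end{document}
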